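# On the law of large numbers for the bootstrap mean: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong laws for bootstrap means stated by Csörgő (1992) depend on how the bootstrap samples for different sample sizes are coupled. We show that they are false for the coupling used in that paper. They hold, under the original moment and growth conditions, if the data are sorted before the same random numbers are used to draw from them. For this sorted coupling the proof is short, and when a moment of order greater than one is finite the bootstrap sample size may diverge arbitrarily slowly. The same representation gives the weak law for every coupling. We also prove strong laws for every coupling under stronger growth conditions.

*AMS Subject Classifications:* Primary 60F15; Secondary 62G09.

*Keywords:* Bootstrap, sample mean, law of large numbers, coupling, order statistics.

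## 1. Results and discussion

Consider independent, identically distributed random variables $X,X_1,X_2,\dots$ with $E|X|<\infty$, and positive integers $m=m(n)$. Write $P^*$, $E^*$ and $\operatorname{Var}^*$ for conditioning on the whole sequence $\{X_i\}$. By a *version* of Efron's bootstrap we mean an array whose $n$th row $X_1^{(n)},\dots,X_m^{(n)}$ consists, under $P^*$, of independent draws from the empirical distribution of $X_1,\dots,X_n$. For the row means $\mu_n=m^{-1}\sum_{j=1}^m X_j^{(n)}$, the strong and the weak law read

$$\mu_n\to E(X)\quad\text{almost surely},\tag{1.1}$$

$$\mu_n\to E(X)\quad\text{in probability}.\tag{1.2}$$

The weak law goes back to Bickel and Freedman (1981), and the first strong laws to Athreya (1983). The theorem of Csörgő (1992) asserts (1.1) under either of the conditions

$$E|X|^{1+\delta}<\infty\quad\text{and}\quad\limsup_{n\to\infty}\frac{n^{1-\delta}}{m(n)}<\infty\quad\text{for some }0\le\delta<1,\tag{1.3}$$

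$$E(X^2)<\infty\quad\text{and}\quad\limsup_{n\to\infty}\frac{l(n)}{m(n)}<\infty,\tag{1.4}$$

where $l(n)$ is one of $(\log n)^{1+\delta}$, $(\log n)(\log\log n)^{1+\delta},\dots$ with $\delta>0$. It also asserts (1.2) under

$$E|X|<\infty\quad\text{and}\quad m(n)\to\infty.\tag{1.5}$$

The distribution of each $\mu_n$ is the same in all versions, so the choice of version is immaterial for (1.2). It matters for (1.1). Let $U_1,U_2,\dots$ be independent uniform $(0,1)$ variables, independent of $\{X_i\}$, and let $X_{1,n}\ge\dots\ge X_{n,n}$ be the first $n$ observations in decreasing order. Two natural versions are

$$X_j^{(n)}=X_{\lceil nU_j\rceil}\quad(\textit{unsorted}),\qquad\qquad X_j^{(n)}=X_{\lceil nU_j\rceil,n}\quad(\textit{sorted}).$$

The first is the one defined by the weights in formula (1.6) of Csörgő (1992). The second is the usual inversion method applied to the empirical distribution. Our main result concerns the second.

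**Theorem.** *For the sorted version, (1.1) holds under either of the following conditions:*

(a) $E|X|<\infty$ *and* $m(n)\ge cn$ *for some $c>0$ and all $n$;*

(b) $E|X|^p<\infty$ *for some $p>1$, and* $m(n)\to\infty$.

*For every version, (1.5) implies $E|\mu_n-E(X)|\to0$, and hence (1.2).*

Condition (a) is (1.3) with $\delta=0$. Condition (b) follows from (1.3) with $\delta>0$, and also from (1.4). Thus all three assertions of the 1992 theorem hold for the sorted version, with no hypothesis on $X$ or $m(n)$ strengthened.

The Theorem does fall short of the original claim in one respect: its strong laws are for a particular version, which is not the version used in the original proof. Some such restriction is unavoidable, because the original claim is false.

**Proposition 1.** *For the unsorted version and each $0\le\delta<1$, there are $X\ge0$ and $\{m(n)\}$ satisfying (1.3) such that $\limsup_{n\to\infty}\mu_n=\infty$ almost surely. For $\delta=0$ one can take $m(n)=n$. The same failure occurs under (1.4).*

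The error in the 1992 proof is in the Borel–Cantelli step following its formula (2.7). The series there runs over all $n$, while the estimate (2.2) invoked for it controls only a geometric subsequence. Unless $X=0$ almost surely, the terms of that series are eventually at least a constant multiple of $n^{\delta-1}$, so it diverges.

A strong law valid in every version therefore needs larger bootstrap samples. We include the following one to show what survives for the unsorted version.

**Proposition 2.** *Let $c>0$. For every version, (1.1) holds if $E|X|^p<\infty$ and $m(n)\ge cn^{1/p}$ for some $p>1$ and all $n$. It also holds if $E|X|<\infty$ and $m(n)\ge cn\log n$ for all $n$.*

The examples proving Proposition 1 show that the exponent $1/p$ cannot be lowered and that the factor $\log n$ cannot be omitted.

The closest earlier work is that of Arenal-Gutiérrez, Matrán and Cuesta-Albertos (1996), who re-examined the results of Athreya and Csörgő and gave new proofs and examples. Their Theorem 2.1, as quoted by Spencer and Miller (2022, Lemma 1), gives (1.1) for independently resampled rows when $E|X|^p<\infty$ for some $p\ge1$ and $m(n)/(n^{1/p}\log n)\to\infty$. Csörgő and Wu (2000) studied the dependence on the bootstrap model and obtained necessary conditions; see also the survey by Csörgő and Rosalsky (2003). I have not compared the propositions with the full texts of these papers, and I claim no priority for them or for noticing the error. I am not aware of an earlier statement of the strong laws in the Theorem.

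The proof of the Theorem rests on the fact that, in the sorted version, the tail function of the bootstrap sample is a composition of two ordinary empirical functions. Case (b) and the weak law then follow by dominated convergence, and case (a) needs one variance estimate. The proof uses no covariances of multinomial weights, no truncated copies of the sample and no exponential inequalities. The only limit theorems it quotes are the classical strong law and the Glivenko–Cantelli theorem, applied to independent, identically distributed sequences.

The ingredients have precedents. The composition is standard in work on bootstrapped empirical processes (Shorack and Wellner, 1986; Csörgő and Mason, 1989). Power bounds on empirical distribution functions were used to prove strong laws by Wellner (1977). Combining monotonicity with geometric subsequences, as in case (a), is the method of Etemadi (1981) and was also Csörgő's plan. Sorting supplies the monotonicity in $n$ that this plan requires.

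## 2. Proofs

**Proof of the Theorem.** Since $E|\mu_n-E(X)|$ does not depend on the version, we use the sorted one throughout. We may assume that $X\ge0$. Indeed, the positive parts of the $X_j^{(n)}$ form the sorted version built from $\{X_i^+\}$ and $\{U_j\}$. The negative parts form the one built from $\{X_i^-\}$ and $\{1-U_j\}$, because $\lceil n(1-U_j)\rceil=n+1-\lceil nU_j\rceil$ almost surely.

For $x,t\ge0$ put

$$H(x)=P\{X>x\},\qquad H_n(x)=\frac1n\#\{i\le n:X_i>x\},\qquad G_m(t)=\frac1m\#\{j\le m:U_j\le t\}.$$

We have $X_j^{(n)}>x$ exactly when $\lceil nU_j\rceil\le nH_n(x)$, that is, when $U_j\le H_n(x)$. Hence

$$\mu_n=\int_0^\infty G_{m(n)}(H_n(x))\,dx,\qquad\text{while}\qquad E(X)=\int_0^\infty H(x)\,dx.\tag{2.1}$$

In all three cases $m(n)\to\infty$, so the Glivenko–Cantelli theorem for $\{U_j\}$ and for $\{X_i\}$ gives

$$\sup_{x\ge0}\big|G_{m(n)}(H_n(x))-H(x)\big|\to0\quad\text{a.s.}\tag{2.2}$$

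It remains to justify passing to the limit under the integral sign.

*Case (a).* Fix an integer $K\ge1$. Let $M$ and $N$ range over the powers of $2$, and set

$$T_{M,N}=\int_K^\infty G_M(2H_N(x))\,dx.$$

If $M(n)$ and $N(n)$ are the least powers of $2$ with $M(n)\ge m(n)$ and $N(n)\ge n$, then $G_{m(n)}\le2G_{M(n)}$ and $H_n\le2H_{N(n)}$. Thus

$$\int_K^\infty G_{m(n)}(H_n(x))\,dx\le2\,T_{M(n),N(n)},\qquad\text{and}\qquad M(n)>cN(n)/2.\tag{2.3}$$

Under $P^*$, the variable $T_{M,N}$ is the average of $M$ independent copies of $\xi=\int_K^\infty I(U_1\le2H_N(x))\,dx$. As $H_N$ is non-increasing, $\xi>y\ge0$ implies $U_1\le2H_N(y)$. Therefore

$$E^*(\xi)\le\frac2N\sum_{i\le N}(X_i-K)^+,\qquad E^*(\xi^2)\le\int_0^\infty4yH_N(y)\,dy=\frac2N\sum_{i\le N}X_i^2.\tag{2.4}$$

Summing geometric series, we obtain

$$\sum_N\sum_{M>cN/2}\operatorname{Var}^*(T_{M,N})\le\frac8c\sum_N\frac1{N^2}\sum_{i\le N}X_i^2\le\frac{11}c\sum_{i=1}^\infty\frac{X_i^2}{i^2}.$$

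The last series converges almost surely, because

$$E\sum_{i=1}^\infty\min\Big(1,\frac{X_i^2}{i^2}\Big)\le E\int_0^\infty\min\Big(1,\frac{X^2}{t^2}\Big)\,dt=2E(X).$$

So the sum of $(T_{M,N}-E^*T_{M,N})^2$ over the pairs with $M>cN/2$ is almost surely finite, and its terms tend to zero. By (2.3), the first bound in (2.4) and the classical strong law, the integral in (2.3) has upper limit at most $4E(X-K)^+$. Using (2.2) on $[0,K]$, we conclude that almost surely

$$E\min(X,K)\le\liminf_{n\to\infty}\mu_n\le\limsup_{n\to\infty}\mu_n\le E\min(X,K)+4E(X-K)^+.$$

Letting $K\to\infty$ gives (1.1).

*Case (b).* Choose $s$ with $1/p<s<1$. By the classical strong law,

$$A=\sup_{k\ge1}\frac1k\sum_{j\le k}U_j^{-s}\qquad\text{and}\qquad B=\sup_{k\ge1}\frac1k\sum_{i\le k}X_i^p$$

are almost surely finite. Markov's inequality for the empirical distributions gives $G_m(t)\le At^s$ and $H_n(x)\le Bx^{-p}$. Hence $G_{m(n)}(H_n(x))\le\min(1,AB^sx^{-ps})$, which is integrable in $x$ because $ps>1$. Now (1.1) follows from (2.1), (2.2) and dominated convergence.

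*The weak law.* The variable $G_{m(n)}(H_n(x))$ lies in $[0,1]$ and has expectation $H(x)$. So $E|G_{m(n)}(H_n(x))-H(x)|$ is at most $2H(x)$, and it tends to zero by (2.2). Integrating in $x$ gives $E|\mu_n-E(X)|\to0$, again by dominated convergence. $\square$

**Proof of Proposition 1.** For $0<a<1$, take $m(n)=\lceil n^a\rceil$ and $P\{X>x\}=x^{-1/a}$, $x\ge1$. Then $E(X^p)<\infty$ for all $0<p<1/a$. Since $\sum_iP\{X_i>bi^a\}=\infty$ for every $b\ge1$, the second Borel–Cantelli lemma gives $\limsup_i X_i/i^a=\infty$ almost surely.

The sequence $\lceil nU_1\rceil$ starts at $1$ and tends to infinity in steps of $0$ or $1$. It therefore takes each value $i$ at some time $n_i$, with $i\le n_i\le i/U_1$, and

$$\mu_{n_i}\ge\frac{X_i}{m(n_i)}\ge\frac{U_1^a}{2}\,\frac{X_i}{i^a}.$$

Thus $\limsup_n\mu_n=\infty$ almost surely. For $0<\delta<1$, the choice $a=1-\delta$ satisfies (1.3), since $1+\delta<1/(1-\delta)$. The choice $a=1/3$ satisfies (1.4). Any $a<1/p$ shows that the exponent in Proposition 2 cannot be lowered.

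For $\delta=0$, take $m(n)=n$ and put

$$R_i=\max_{i\le n\le2i}\#\{j\le i:\lceil nU_j\rceil=i\}.$$

For any $X\ge0$ we have

$$\max_{i\le n\le2i}\mu_n\ge\frac{R_iX_i}{2i}.\tag{2.5}$$

We claim that $R_i\to\infty$ in probability. Fix $L$. For large $i$, the intervals $((i-1)/n,\,i/n]$ with $n=i+2,i+4,\dots,i+2L$ are disjoint subsets of $(0,1)$, and their lengths are asymptotic to $1/i$. The numbers of $U_1,\dots,U_i$ in these intervals thus converge jointly in distribution to $L$ independent copies of a Poisson variable $\Pi$ with mean $1$. Hence $\limsup_iP\{R_i<k\}\le P\{\Pi<k\}^L$ for all $k$ and $L$, which proves the claim.

Choose integers $i_1\ge2$ and $i_{r+1}\ge2i_r$ such that $P\{R_i<4^r\}\le2^{-r}$ for all $i\ge i_r$. Let the law of $X$ put mass $1/i_r$ at $i_r2^{-r}$ for each $r\ge1$, with any remaining mass at $0$. Then $E(X)=1$.

Let $J_r$ be the first index maximizing $X_i$ over the block $i_r<i\le2i_r$. These blocks are disjoint, so the events $\{X_{J_r}\ge i_r2^{-r}\}$ are independent. Each has probability at least $1-(1-1/i_r)^{i_r}\ge1/2$, so almost surely infinitely many of them occur. Also, $J_r$ is independent of $\{U_j\}$, so $P\{R_{J_r}<4^r\}\le2^{-r}$, and almost surely $R_{J_r}\ge4^r$ for all large $r$. By (2.5), for infinitely many $r$ there is an $n>i_r$ with $\mu_n\ge2^{r-2}$. $\square$

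**Proof of Proposition 2.** This is the standard Chernoff argument. Set $p=1$ in the second case. Write $\bar X_n$ for the sample mean and $B_n=\max_{i\le n}|X_i|$. The Borel–Cantelli lemma gives $B_n=o(n^{1/p})$ almost surely.

Fix $\varepsilon>0$ and put $\lambda=3(\log n)/(\varepsilon m)$ for $n\ge2$. For $1\le q\le2$ we have $e^y\le1+y+|y|^qe^{|y|}$ for all real $y$, and hence

$$E^*\exp(\pm\lambda X_1^{(n)})\le\exp(\pm\lambda\bar X_n+\lambda D_n),\qquad D_n=\lambda^{q-1}e^{\lambda B_n}\,\frac1n\sum_{i\le n}|X_i|^q.$$

Conditional independence within the row and Markov's inequality give

$$P^*\{|\mu_n-\bar X_n|>\varepsilon\}\le2e^{-m\lambda(\varepsilon-D_n)}=2n^{-3+3D_n/\varepsilon}.\tag{2.6}$$

If $p>1$, take $q=\min(p,2)$. Almost surely $\lambda B_n=o(\log n)$, so $D_n\le n^{-(q-1)/p+o(1)}\to0$. If $p=1$, take $q=2$. Almost surely $\lambda B_n\to0$, so $D_n\le\lambda B_ne^{\lambda B_n}n^{-1}\sum_{i\le n}|X_i|\to0$.

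In both cases the bounds (2.6) are almost surely summable. The first Borel–Cantelli lemma under $P^*$, which needs no assumption on the joint law of the rows, yields $\mu_n-\bar X_n\to0$ almost surely. This gives (1.1). $\square$

## References

Arenal-Gutiérrez, E., C. Matrán and J.A. Cuesta-Albertos (1996), On the unconditional strong law of large numbers for the bootstrap mean, *Statist. Probab. Lett.* **27**, 49–60.

Athreya, K.B. (1983), Strong law for the bootstrap, *Statist. Probab. Lett.* **1**, 147–150.

Bickel, P.J. and D.A. Freedman (1981), Some asymptotic theory for the bootstrap, *Ann. Statist.* **9**, 1196–1217.

Csörgő, S. (1992), On the law of large numbers for the bootstrap mean, *Statist. Probab. Lett.* **14**, 1–7.

Csörgő, S. and D.M. Mason (1989), Bootstrapping empirical functions, *Ann. Statist.* **17**, 1447–1471.

Csörgő, S. and A. Rosalsky (2003), A survey of limit laws for bootstrapped sums, *Int. J. Math. Math. Sci.* **2003**(45), 2835–2861.

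Csörgő, S. and W.B. Wu (2000), Random graphs and the strong convergence of bootstrap means, *Combin. Probab. Comput.* **9**, 315–347.

Etemadi, N. (1981), An elementary proof of the strong law of large numbers, *Z. Wahrsch. Verw. Gebiete* **55**, 119–122.

Shorack, G.R. and J.A. Wellner (1986), *Empirical Processes with Applications to Statistics* (Wiley, New York).

Spencer, N.A. and J.W. Miller (2022), Strong uniform laws of large numbers for bootstrap means and other randomly weighted sums, arXiv:2209.04083.

Wellner, J.A. (1977), A Glivenko–Cantelli theorem and strong laws of large numbers for functions of order statistics, *Ann. Statist.* **5**, 473–480.
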